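# Sylow 2-Subgroups and the Minimal Dimension of Permutation Invariant Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multisets of $n$ points in $\mathbb R^d$ are known to admit bi-Lipschitz embeddings into $\mathbb R^{(2n-1)d}$. For $n\ge4$ and $d\ge3$ we show that dimension $(2n-s)d$ suffices, where $s$ is the number of ones in the binary expansion of $n$. The coefficient $2n-s$ is optimal. We also show that dimension $(2n-1)d-(n-1)$ suffices. This extends the value $3d-1$ that phase retrieval gives for two points, and it lowers the bound for clouds in $\mathbb R^3$ from $6n-3$ to $5n-2$. Both results follow from a theorem on arbitrary finite groups, which also embeds every quotient of $\mathbb R^N$ by an orthogonal group of odd order in dimension $\lceil 3(N+1)/2\rceil$.

## I. Introduction

One of the first questions in phase retrieval was how many measurements are needed. A vector in $\mathbb R^d$ is determined up to sign by the magnitudes $\alpha_A(x)=(|\langle x,a_k\rangle|)_k$ of $2d-1$ generic frame coefficients [1]. Thus removing one sign costs about $d$ additional coordinates. The same question arises for other symmetries in graph learning [3], translation invariant signal processing [6], and geometric learning [4], [5].

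The general setting is a finite group $G$ acting orthogonally on a Euclidean space $V$. The orbit space $\hat V=V/G$ carries the metric $\mathbf d([x],[y])=\min_{g}\|x-gy\|$. We write $V^L$ for the subspace fixed by a subgroup $L$.

**Definition 1.** An *encoder* is a positively homogeneous, piecewise linear, $G$-invariant map $f:V\to\mathbb R^m$ that induces a bi-Lipschitz embedding of $\hat V$. The least $m$ for which an encoder exists is denoted by $m(V,G)$. When $S_n$ permutes the rows of $V=\mathbb R^{n\times d}$, we write $m(n,d)$.

Generic max filters give $m(V,G)\le2\dim V$ [4]. The invariant component of a vector can be recorded unchanged, so
$$m(V,G)\le \dim V^G+m\big((V^G)^\perp,G\big)\le 2\dim V-\dim V^G.\tag{1}$$
For permutations this reads $m(n,d)\le(2n-1)d$. Dym, Wellershoff, Tsoukanis, Levy and Balan [7] attain this dimension with linear compressions of the sorting encoder $\beta_A(X)={\downarrow}(XA)$ of [3]. It is the best general upper bound we know of, and the lower bound recorded in [7] is $nd$. Related recent work concerns the number of columns of the key $A$ [8] and lower bounds for pooling architectures [9].

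Our starting point is the paper of Balan and Tsoukanis [2]. They proved that sorting two points is equivalent to real phase retrieval. They deduced that
$$\tilde\beta_A(X)=\big(\tfrac12(x_1+x_2),\ \alpha_A(x_1-x_2)\big)$$
gives $m(2,d)\le3d-1$, and they asked how the two problems are related when $n>2$.

This paper answers that question at the level of dimension. Each factor $2$ in $|S_n|=n!$ costs about $d$ coordinates, as the sign does in phase retrieval. The odd prime factors cost nothing to leading order in $d$.

## II. Main Results

Let $s=s(n)$ be the number of ones in the binary expansion of $n$. By Legendre's formula, $2^{n-s}$ is the largest power of two dividing $n!$.

**Theorem 2.** *Let $n\ge4$ and $d\ge3$. Then*
$$m(n,d)\le(2n-1)d-(n-1),\tag{2}$$
$$m(n,d)\le(2n-s)d-(n-2s+1)+\Big\lfloor\frac{n-s}{d}\Big\rfloor\le(2n-s)d.\tag{3}$$
*Moreover, $m(3,d)\le4d+2$.*

Theorem 10 below shows that the coefficient of $d$ in (3) is sharp. We derive Theorem 2 from a statement about all finite groups. For a subset $K\subset G$ put
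$$Z(K)=\{(x,gx):x\in V,\ g\in K\}\subset V\times V .$$
Cohomology has coefficients in $\mathbb F_2$ unless others are shown, and $H_c^*$ denotes compact supports.

**Theorem 3.** *Let $N=\dim V\ge1$ and let $G_0\le G$ have odd index. Let $0\le r\le N$ be an integer such that $H^i_c(Z(L))=0$ for all $i<r$, whenever $L$ is an intersection of conjugates of $G_0$. Let $k\ge1$, and assume one of the following:*

1. *$G_0=G$ and $k=1$;*
2. *for every subgroup of $G\times G$ of order $2^k$, its fixed space in $V\times V$ has codimension greater than $r$.*

*Then*
$$m(V,G)\le\max\big\{2N-r+k-1,\ \lceil3(N+1)/2\rceil\big\}.$$

**Remark 4.** The bound (1) comes from general position. We go below it with Weber's embedding theorem [10]. Rees [11] showed that odd torsion does not obstruct embeddings of manifolds in this range of dimensions, and Özaydin [12] used Sylow subgroups to construct equivariant maps. The difficulty here is that $V/G_0\to V/G$ is a *branched* covering, so the transfer in stable cohomotopy is not available. Lemma 7 replaces it by a nilpotence argument in the spirit of [13].

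We use the following published results.

**(T1)** (Weber [10].) Let $\Sigma$ be a compact polyhedron of dimension $N$, and let $2m\ge3(N+1)$. Suppose there is a continuous map $F:\{(a,b)\in\Sigma^2:a\ne b\}\to S^{m-1}$ with $F(b,a)=-F(a,b)$. Then $\Sigma$ has a piecewise linear embedding in $\mathbb R^m$.

**(T2)** ([14, Part II].) Let $\lambda$ be a real line bundle over a finite complex $B$. Stable cohomotopy twisted by $m\lambda$ is a cohomology theory $\omega^*(B,B';-m\lambda)$. The $p$-th quotient of the skeletal filtration of $\omega^0$ is a subquotient of $H^p(B,B';\pi^{\rm st}_{p-m})$, with coefficients twisted by the orientation of $m\lambda$. The stable stems $\pi^{\rm st}_j$ are finitely generated and vanish for $j<0$. There is a natural Euler class $e\in\omega^0(B;-m\lambda)$. It vanishes if $m\lambda$ has a nowhere zero section, and the converse holds when $\dim B<2m-2$.

**(T3)** (Transfer [14], [15].) Pullback along a finite covering is injective on these groups once the numbers of sheets are inverted.

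**(T4)** (Smith sequence [16, Ch. III].) If a group $C$ of order two acts simplicially on a finite complex $T$ with fixed set $F$, there is an exact sequence
$$H^p(T)\to H^p(T/C,F)\oplus H^p(F)\to H^{p+1}(T/C,F).$$

Let $\Gamma=(G\times G)\rtimes\mathbb Z_2$ act on $V\times V$, with $\mathbb Z_2$ exchanging the factors. Let $\varepsilon:\Gamma\to\{\pm1\}$ be the character with kernel $G\times G$. An element with $\varepsilon=-1$ is called a *flip*. It acts by $(x,y)\mapsto(ay,bx)$ for some $a,b\in G$. A continuous map $F$ from a $\Gamma$-space to $S^{m-1}$ is *odd* if $F(\gamma t)=\varepsilon(\gamma)F(t)$. Fix a $G$-invariant convex polytope $\Pi\subset V$ with $0$ in its interior.

**Lemma 5.** *If $2m\ge3(N+1)$ and there is an odd map $(V\times V)\setminus Z(G)\to S^{m-1}$, then $m(V,G)\le m$.*

*Proof.* For a suitable invariant triangulation of $\Pi$, the quotient $\Sigma=\Pi/G$ is a simplicial complex and $\Pi\to\Sigma$ is simplicial [16, III.1]. The odd map descends to pairs of distinct points of $\Sigma$. By (T1) there is a piecewise linear invariant map $f_0:\Pi\to\mathbb R^m$ that separates orbits.

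We may assume $f_0(0)=0$. Then $f_0$ is positively homogeneous near $0$. Its homogeneous extension $f:V\to\mathbb R^m$ is piecewise linear and invariant, and it separates orbits by scaling.

The functions $u(x,y)=\|f(x)-f(y)\|_1$ and $v(x,y)=\min_g\|x-gy\|_1$ are nonnegative, homogeneous and piecewise linear. They have the same zero set. Cover $V\times V$ by finitely many finitely generated cones on which both are linear. There are constants $0<c\le c'$ with $cv\le u\le c'v$ on all the generators, and hence everywhere. So $f$ is an encoder. ∎

By a *$\Gamma$-complex* we mean a finite polyhedral complex with a $\Gamma$-action in which the stabilizer of each cell fixes that cell pointwise. It is *admissible* if no flip has a fixed point. The product of an admissible complex with any $\Gamma$-complex is admissible.

For admissible $T$, the map $T/(G\times G)\to T/\Gamma$ is a double covering. Let $\lambda$ be its line bundle. Odd maps $T\to S^{m-1}$ correspond to unit sections of $m\lambda$. For fixed $m\ge1$ set
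$$h^*(T,T')=\omega^*(T/\Gamma,T'/\Gamma;-m\lambda)\otimes\mathbb Z_{(2)},$$
where $\mathbb Z_{(2)}$ is the ring of fractions with odd denominator. Write $e(T)\in h^0(T)$ for the image of the Euler class.

**Lemma 6.** *Let $T$ be admissible.*

1. *If $\dim T<2m-2$ and $e(T)=0$, then there is an odd map $T\to S^{m-1}$.*
2. *If $H^p(T)=0$ for all $p\ge m$, then $h^0(T)=0$.*

*Proof.* 1) The double covering trivializes $\lambda$, so it pulls the Euler class back to zero. By (T3), the order of this class is a power of two. By hypothesis its order is odd. Hence it vanishes, and (T2) applies.

2) We recall Floyd's argument that $H^p(T/\Gamma)=0$ for $p\ge m$. For a group $C$ of order two, descending induction on $p$ in (T4) gives $H^p(T/C,F)=H^p(F)=0$ for $p\ge m$. Hence $H^p(T/C)=0$ in this range. Dividing repeatedly by central subgroups of order two gives the same for $T/S$, where $S$ is a Sylow 2-subgroup of $\Gamma$. Cochains on a quotient are invariant cochains on $T$. Summing over the odd number of cosets of $S$ therefore shows that $H^p(T/\Gamma)\to H^p(T/S)$ is injective.

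Now let $M$ be a finitely generated abelian group, twisted by a sign. We claim that $H^p(T/\Gamma;M)\otimes\mathbb Z_{(2)}=0$ for $p\ge m$. This is clear if $M$ has odd order. If $M$ is a finite 2-group, it follows by a filtration with quotients $\mathbb F_2$. If $M=\mathbb Z$, the reduction modulo $2$ of this finitely generated cohomology group injects into $H^p(T/\Gamma)=0$. This proves the claim, and (T2) gives $h^0(T)=0$. ∎

The next lemma is the main step. For a finite $\Gamma$-set $J$, let $J_k$ be the join of $k$ copies of $J$. A simplex of $J_k$ has at most one vertex in each copy, so $\dim J_k=k-1$.

**Lemma 7.** *Let $|J|$ be odd and let $T$ be admissible. Let $R\subset T$ be the subcomplex of points whose stabilizer has order divisible by $2^k$. If $R=\emptyset$ or $\dim R+k<m$, then $h^0(T)\to h^0(T\times J_k)$ is injective.*

*Proof.* Let $cJ$ be the cone on $J$. The product of pairs $(cJ,J)^i$ is equivariantly homeomorphic to $(cJ_i,J_i)$. Define cohomology theories
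$$h_i^*(T,T')=h^*\big((T,T')\times(cJ,J)^i\big),\qquad h_0^*=h^* .$$
Restricting the last factor to its apex gives a natural map $\iota$ and an exact sequence
$$h^0_{i+1}(T,T')\xrightarrow{\ \iota\ }h^0_i(T,T')\longrightarrow h_i^0\big((T,T')\times J\big).\tag{4}$$
Likewise, the kernel of $h^0(T)\to h^0(T\times J_k)$ is the image of $\iota^k:h^0_k(T)\to h^0(T)$. The hypothesis on $R$ and (T2) give $h_k^0(R)=0$. So it suffices to show that
$$\iota^k:h_k^0(T,R)\to h^0(T,R)\quad\text{is zero.}\tag{5}$$

*(i) Reduction to stabilizers that are 2-groups.* Let $I=\Gamma/S$, where $S$ is a Sylow 2-subgroup, and fix $\ell>\dim T$. The cellular chain complex of $(cI,I)$ is the augmentation $\mathbb Z[I]\to\mathbb Z$, in degrees one and zero. Since $|I|$ is odd, the augmentation splits equivariantly over $\mathbb Z_{(2)}$. Hence, over $\mathbb Z_{(2)}$, the chain complex of $(T,R)\times(cI,I)^\ell$ is equivariantly chain homotopy equivalent to a complex concentrated in degrees at least $\ell$.

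The twisted cochains of the quotient pair are the equivariant homomorphisms from this chain complex to the coefficient module. So the twisted cohomology of the quotient pair, with coefficients in any $\mathbb Z_{(2)}$-module, vanishes below degree $\ell$. By (T2), every class in $h^0((T,R)\times(cI,I)^\ell)$ vanishes on the $(\ell-1)$-skeleton. That skeleton contains $T\times\{\text{apex}\}$. By exactness,
$$h^0(T,R)\to h^0(T\times I_\ell,R\times I_\ell)$$
is injective. It is therefore enough to prove (5) for the pair $(T\times I_\ell,R\times I_\ell)$.

Outside $R\times I_\ell$, all stabilizers are 2-groups of order at most $2^{k-1}$. Let $F_j$ be the union of $R\times I_\ell$ and the set of points whose stabilizer has order at least $2^j$. These sets are invariant subcomplexes, and
$$T\times I_\ell=F_0\supset F_1\supset\dots\supset F_k=R\times I_\ell .$$

*(ii) The map $\iota:h^0_{i+1}(F_j,F_{j+1})\to h^0_i(F_j,F_{j+1})$ is zero for all $i\ge0$ and $j<k$.* Excise the interior of an invariant regular neighborhood of $F_{j+1}$ in $F_j$. This replaces the pair by a pair of $\Gamma$-complexes $(W,W')$ in which every stabilizer $\Gamma_t$ has order exactly $2^j$. In particular, $\Gamma_t$ is locally constant on $W$. Put
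$$\widetilde W=\{(t,c)\in W\times J:\ \Gamma_t\text{ fixes }c\}.$$
A 2-group acting on a set of odd size has an odd number of fixed points. So $\widetilde W\to W$ is an equivariant covering with odd fibers, and it preserves stabilizers. Consequently
$$\big(\widetilde W\times(cJ)^i\big)/\Gamma\longrightarrow\big(W\times(cJ)^i\big)/\Gamma$$
is an unbranched covering with odd fibers. By (T3), pullback to $\widetilde W$ is injective on $h_i^0(W,W')$. This pullback factors through $h_i^0((W,W')\times J)$. Hence $\iota=0$ by (4).

*(iii) Conclusion.* Let $z\in h^0_{j+1}(F_0,F_{j+1})$. By (ii), $\iota z$ restricts to zero on $(F_j,F_{j+1})$, so it comes from $h^0_j(F_0,F_j)$. Apply this for $j=k-1,\dots,0$. The image of $\iota^k$ on $h^0_k(F_0,F_k)$ then comes from $h^0(F_0,F_0)=0$. ∎

*Proof of Theorem 3.* Let $m$ be the stated maximum.

*(i) Finite models.* Cut $\partial(\Pi\times\Pi)$ by a finite $\Gamma$-invariant family of linear hyperplanes, chosen so that each graph $Z(\{g\})$ is an intersection of some of them. Subdivide barycentrically and take the cone from $0$. This makes $\Pi\times\Pi$ a simplicial $\Gamma$-complex in which every $Z(K)$ cuts out a full subcomplex.

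Let $U_K$ be the subcomplex of simplices disjoint from $Z(K)$. It is a deformation retract of $(V\times V)\setminus Z(K)$. For $U=U_G$ the retraction is equivariant. A fixed point of a flip lies in $Z(G)$, so $U$ is admissible. Also $U\subset\partial(\Pi\times\Pi)$, so $\dim U\le2N-1<2m-2$. By Lemmas 5 and 6, it remains to show that $e(U)=0$.

*(ii) A larger admissible complex.* Let $J=G/G_0\times G/G_0$, with $\Gamma$ acting by the same formulas as on $V\times V$. Its cardinality is odd. For a simplex $\sigma$ of $J_k$ define
$$K_\sigma=\{g\in G:\ gc_1=c_2\text{ for every vertex }(c_1,c_2)\text{ of }\sigma\},$$
and write $U_\sigma=U_{K_\sigma}$. Then $\gamma U_\sigma=U_{\gamma\sigma}$ for $\gamma\in\Gamma$, and $U\subset U_\sigma\subset U_{\sigma'}$ when $\sigma\subset\sigma'$. Let $\hat\sigma$ be the barycenter of $\sigma$, and set
$$Y=\bigcup_{\sigma_0\subsetneq\dots\subsetneq\sigma_j}U_{\sigma_0}\times[\hat\sigma_0,\dots,\hat\sigma_j].$$
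This is a $\Gamma$-complex containing $U\times J_k$. Its fiber over the interior of $[\hat\sigma_0,\dots,\hat\sigma_j]$ is $U_{\sigma_0}$.

Suppose that a flip $(x,y)\mapsto(ay,bx)$ fixes a point $((x,y),t)$ of such a fiber. It fixes $t$, and therefore every vertex of $\sigma_0$. Thus $b\in K_{\sigma_0}$. Since $y=bx$, we get $(x,y)\in Z(K_{\sigma_0})$, a contradiction. So $Y$ is admissible.

*(iii) Cohomology of $Y$.* If $K_\sigma$ is empty, then $U_\sigma$ is contractible. Otherwise $K_\sigma$ is a coset of an intersection $L$ of conjugates of $G_0$, and $Z(K_\sigma)\cong Z(L)$. Alexander duality then gives
$$\widetilde H_p(U_\sigma)\cong H_c^{2N-p-1}(Z(L)).$$
In both cases $H^p(U_\sigma)=0$ for $p\ge2N-r$. Filter $Y$ by the preimages of the skeleta of the subdivided $J_k$. The relative groups are sums of groups $H^{p-j}(U_{\sigma_0})$ with $j\le k-1$. Therefore $H^p(Y)=0$ for $p\ge2N-r+k-1$. Lemma 6 gives $e(Y)=0$, and so $e(U\times J_k)=0$.

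*(iv) Descent.* In case 1), $J_k$ is a point and we are done. In case 2), consider a point of $U$ whose stabilizer has order divisible by $2^k$. It is fixed by a subgroup of $G\times G$ of order $2^k$. Such points lie in finitely many subspaces of dimension at most $2N-r-1$, and also on $\partial(\Pi\times\Pi)$. They form a complex $R$ with $\dim R\le2N-r-2$, so $\dim R+k<m$. Lemma 7 gives $e(U)=0$. ∎

To apply Theorem 3 to permutations we need a good value of $r$, and sorting supplies it. Let
$$Z_{n,d}=\{(X,X')\in(\mathbb R^{n\times d})^2:\ X'\in S_nX\}.$$
The case $d=1$ of the next lemma is a form of the Cohen–Macaulay property for Segre products of Boolean lattices [17]. We give a direct proof.

**Lemma 8.** *$H_c^i(Z_{n,d})=0$ for $i<n+d-1$.*

*Proof.* First let $d=1$. Given $(x,y)\in Z_{n,1}$, let $\pi$ and $\rho$ list the indices of $x$ and $y$ in order of decreasing value, with ties listed by increasing index. Partition $Z_{n,1}$ according to $(\pi,\rho)$.

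Each piece is parametrized by the last entry and the $n-1$ gaps of the common sorted vector. The $j$-th gap ranges over $[0,\infty)$ if $\pi(j)<\pi(j+1)$ and $\rho(j)<\rho(j+1)$. Otherwise it ranges over $(0,\infty)$. Since $H^*_c([0,\infty))=0$, the compactly supported cohomology of each piece is concentrated in degree $n$.

Among the permutations that sort a vector, our rule selects the unique one with the fewest inversions. So a limit point of a piece lies either in that piece or in a piece with fewer inversions in total. The total number of inversions thus defines a filtration by closed sets, whose successive differences are topological disjoint unions of pieces. Hence $H_c^i(Z_{n,1})=0$ for $i\ne n$.

For $d\ge2$, deleting the last column maps $Z_{n,d}$ to $Z_{n,d-1}$. Stack the two matrices, and consider the hyperplanes on which two entries of one column are equal. The space $Z_{n,d-1}$ is a union of relatively open faces of this arrangement. Each face is invariant under simultaneous translation of all rows, so it has dimension at least $d-1$.

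On a fixed face, the rows fall into classes of equal rows. The $j$-th class has $n_j$ rows from each matrix, and $\sum_j n_j=n$. The preimage of the face is its product with $\prod_jZ_{n_j,1}$. By the Künneth formula, this preimage has no compactly supported cohomology below degree $n+d-1$. Filtering by the dimension of the faces completes the proof. ∎

*Proof of Theorem 2.* Let $V$ be the space of $n\times d$ matrices whose rows sum to zero, so that $N=(n-1)d$. By (1), $m(n,d)\le d+m(V,S_n)$.

Let $L$ be the subgroup preserving each block of a partition of the rows into blocks of sizes $n_1,\dots,n_b$. Then $\mathbb R^d\times Z(L)\cong\prod_jZ_{n_j,d}$. By Lemma 8,
$$H_c^i(Z(L))=0\qquad\text{for }i<n+b(d-1)-d.\tag{6}$$

*(i) The bound (2).* Take $G_0=S_n$, $k=1$ and $r=n-1$, as (6) permits. Put $m'=2N-r$. Then $2m'-3N=(n-1)(d-2)\ge3$, so the maximum in Theorem 3 equals $m'$. Adding $d$ gives (2).

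*(ii) The bound (3).* Write $n=2^{t_1}+\dots+2^{t_s}$ with distinct $t_j$, and take $G_0=\prod_jS_{2^{t_j}}$. This subgroup has odd index by Legendre's formula. An intersection of its conjugates is the subgroup of a partition with at least $s$ blocks. By (6) we may take
$$r=(n-s)+(s-1)d .$$

Suppose that a subgroup of $S_n\times S_n$ of order $2^k$ has $o$ orbits on the $2n$ rows. Its order divides the product of the factorials of the orbit sizes. The exponent of $2$ in $a!$ is at most $a-1$, so $k\le2n-o$. The fixed space of the subgroup has codimension $(2n-o)d\ge kd$. Thus case 2) of Theorem 3 holds with
$$k=\lfloor r/d\rfloor+1=s+\lfloor(n-s)/d\rfloor .$$

Put $m'=2N-r+k-1$. Then $m'+d$ is the middle expression in (3), and
$$2m'-3N=(n-2s+1)(d-2)+2\lfloor(n-s)/d\rfloor .$$
From $n\ge\max\{4,2^s-1\}$ and $s(4)=1$ we get
$$n-2s+1\ge2,\qquad n-s\ge3,\qquad 2n+3\ge5s.$$
The first two inequalities give $2m'-3N\ge4$, so the maximum in Theorem 3 equals $m'$. The third gives $(n-s)/3\le n-2s+1$, which proves the last inequality in (3).

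For $n=3$, the same choices give $m'=3d$, while $\lceil3(N+1)/2\rceil=3d+2$. Hence $m(3,d)\le4d+2$. ∎

**Corollary 9.** *Let $P$ be a Sylow 2-subgroup of $G$, and let $N=\dim V\ge1$. Then*
$$m(V,G)\le\max\big\{2N-\dim V^P+2\log_2|P|,\ \lceil3(N+1)/2\rceil\big\}.$$
*In particular, $\lceil3(N+1)/2\rceil$ coordinates suffice for every group of odd order. They also suffice for the cyclic shifts of $\mathbb R^N$ whenever $4\nmid N$.*

*Proof.* Take $G_0=P$. If $L$ lies in a conjugate of $P$, then $Z(L)$ has $V^L$ as a direct factor, and $\dim V^L\ge\dim V^P$. So $r=\dim V^P$ is allowed. Case 2) of Theorem 3 holds vacuously for $k=2\log_2|P|+1$. For cyclic shifts with $N\equiv2\pmod4$, we have $|P|=2$ and $\dim V^P=N/2$. ∎

We now show that the factors of two in $n!$ do carry the cost assigned to them in (3).

**Theorem 10.** *Let $d\ge3$, and let $d-1$ be a power of two. If $f:\mathbb R^{n\times d}\to\mathbb R^m$ is continuous, permutation invariant and separates orbits, then*
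$$m\ge(2n-s)d-2(n-s).$$

**Remark 11.** The proof is a standard characteristic class computation on nested antipodal pairs, as in the theory of regular embeddings [18], [19]. We include it to establish the sharpness of Theorem 2.

*Proof.* Put $q=d-1$.

*(i) Full bundles.* Let $\eta$ be a Euclidean vector bundle over a closed connected manifold, with total space of dimension $\delta$. Its sphere bundle $S(\eta)$ is a closed $(\delta-1)$-manifold. So there is a map $\psi:S(\eta)\to S^{\delta-1}$ commuting with negation. The mod 2 degree of any such map is $w^{\delta-1}[S(\eta)/\pm]$, where $w$ is the class of the double covering.

Call $\eta$ *full* if this degree is $1$. In that case no map $S(\eta)\to S^{m-1}$ with $m<\delta$ commutes with negation, since such a map forces $w^m=0$.

Extend $\psi$ radially to a proper map $\eta\to\mathbb R^\delta$ of the same degree. Taking products of such maps shows that a product of full bundles is full.

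Next suppose that $\eta$ is full and $\delta\equiv1\pmod q$. Define
$$\eta'=(S^{q-1}\times\eta\times\eta)\big/\big((u,v_1,v_2)\sim(-u,v_2,v_1)\big).$$
Its dimension is $2\delta+q-1\equiv1\pmod q$. The map $\mathrm{id}\times\psi\times\psi$ induces a map $S(\eta')\to S(\zeta)$ of odd degree that commutes with negation. Here $\zeta$ is the sum of $\delta$ trivial and $\delta$ tautological line bundles over $\mathbb{RP}^{q-1}$.

By the projective bundle formula, $\zeta$ is full exactly when the coefficient of $x^{q-1}$ in $(1+x)^{-\delta}$ is odd. This holds because $(1+x)^{-\delta}=(1+x)^{-1}$ in $\mathbb F_2[x]/(x^q)$. Hence $\eta'$ is full.

*(ii) Families of multisets.* A *witness* for $n$ is a full bundle together with a continuous map $\Phi$ from its unit disc bundle to $\mathbb R^{n\times d}/S_n$, such that $\Phi(v)\ne\Phi(-v)$ for $v\ne0$. A witness of dimension $\delta$ forces $m\ge\delta$, since we may normalize $f(\Phi(v))-f(\Phi(-v))$ on the sphere bundle.

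For $n=1$, the space $\mathbb R^d$ over a point is a witness of dimension $d\equiv1\pmod q$. Given a witness $(\eta,\Phi)$ for $n$ of dimension $1$ modulo $q$, regard $S^{q-1}$ as a subset of $\mathbb R^d$ and put
$$\Phi'(u,v_1,v_2)=\big(Mu+\Phi(v_1)\big)\cup\big(-Mu+\Phi(v_2)\big).$$
For large $M$, the two clusters lie in disjoint balls that depend only on $u$. So $(\eta',\Phi')$ is a witness for $2n$. By induction, $2^t$ has a witness of dimension $2^td+(2^t-1)(d-2)$.

Finally, take the product of these witnesses over the binary digits of $n$, and place the clusters in disjoint fixed balls. The result is a witness for $n$ of dimension $nd+(n-s)(d-2)$, which is the claimed bound. ∎

**Corollary 12.** *For every $n\ge2$,*
$$\limsup_{d\to\infty}\frac{m(n,d)}{d}=2n-s(n).$$
*The value is unchanged if encoders are replaced by arbitrary continuous invariants that separate orbits.*

This follows from Theorems 2 and 10, together with [2] for $n=2$.

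**Remark 13.** When $n\ge4$ and $d-1\ge2$ is a power of two, our bounds determine $m(n,d)$ to within $2n$, however large $d$ is. For example,
$$2819\le m(7,257)\le2825,$$
whereas the bounds recorded in [7] are $1799$ and $3341$. For clouds of $n\ge4$ points in three dimensions, we obtain $4n-s\le m(n,3)\le5n-2$.

## III. Conclusion

We determined the optimal coefficient of $d$ in the dimension of a permutation invariant embedding of $n$ points. It is $n$ plus the exponent of $2$ in $n!$. The general position coefficient $2n-1$ is therefore optimal exactly when $n$ is a power of two, and real phase retrieval is the first nontrivial such case. For an arbitrary finite group, the fixed space in (1) can be replaced by that of a Sylow 2-subgroup $P$, at an additive cost of $2\log_2|P|$ and down to dimension $\lceil3(\dim V+1)/2\rceil$.

The upper bounds are existence results. They do not estimate the distortion or the number of linear pieces, and finding efficient encoders in these dimensions remains open. The exact value of $m(n,d)$ is also open, as is the coefficient of $n$ for $d=3$, which lies between $4$ and $5$.
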